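\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\setlist[enumerate,1]{label=(\alph*),leftmargin=2.2em,itemsep=0.3em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sU}{\mathsf U}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Rate-Optimal Target-Stage Tuning of Fixed-Horizon Stratified Q-Learning without a Treatment Gap}
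\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Completed Q-learning fits are naturally compared by their prediction risk at a target stage. That target contains a treatment maximum for every later stage, so near-ties turn downstream noise into bias in the comparison. We determine the minimax order of the resulting cost. The number of stages is fixed but arbitrary, rewards are bounded, and each working model is a well-conditioned linear regression of fixed dimension within stratum--treatment cells of probability at least $1/d$. No treatment gap or margin condition is imposed. For a known evaluation law and any fixed space of target-stage predictions of dimension $m\le d$, we prove an oracle inequality with leading constant one at every sample size $n$. Its remainder has order $\min[1,d/\{n\log(ed/m)\}]$ plus the squared approximation error of the working models. For correctly specified models, $m\le d/2$ and any nonterminal target stage, this order cannot be improved. Ordinary Q-learning can have risk of order $d/n$ even when $m=1$. The construction passes signed measures between stages and limits how often each resolution is used, so that a bias correction survives repeated maximisation. For Q-functions of integer Sobolev smoothness $\gamma$ in $d_X$ covariates whose densities are bounded above and below, it also gives the minimax squared error $(n\log n)^{-2\gamma/(2\gamma+d_X)}$ for the optimal regime value. The estimator is explicit, but we do not claim that it is computationally efficient.
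\end{abstract}

\section{Introduction}
Q-learning analyses a sequential multiple assignment randomised trial (SMART) through regressions run from the last decision to the first \cite{Murphy2003,Murphy2005}. Kojima \cite{Kojima2026} observes that a downstream fitting choice alters the comparison made upstream, and proposes to assess completed fits by their prediction risk at one target stage. The resulting oracle inequality is proved for a Gaussian model with a linear target. It transfers to trials of fixed dimension when treatment switching is negligible, which is verified in a two-stage model whose terminal treatment effect is bounded away from zero. Richer tailoring makes that condition hard to defend, because many subgroups can have treatment contrasts comparable with their standard errors. The target is then a nested nonsmooth function of many poorly estimated quantities. We ask how accurately fits can be tuned against such a target.

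Several lines of work bear on this question. Aggregation theory gives oracle remainders when unbiased observations of the target are available \cite{Tsybakov2003,LeungBarron2006,Bellec2018,Peng2026}; for an $m$-dimensional space of predictions the order is $m/n$. Selection among Q-functions for a fixed policy is studied in \cite{vanderLaan2026}. Nonregularity at ties and inference for optimal values are treated in \cite{Laber2014,Luedtke2016,Lu2026}, and double Q-learning \cite{vanHasselt2010} avoids upward bias by evaluating a learned rule. The closest results concern a single nonsmooth operation. Polynomial approximation improves plug-in estimation of an $L_1$ norm by a logarithmic factor \cite{Lepski1999,CaiLow2011,Valiant2011,Han2020}. In particular, Jiao, Han and Weissman \cite{Jiao2018} obtain the minimax squared error $d/(n\log n)$ for the $L_1$ distance between two laws on $d$ points, when $n\gtrsim d/\log d$ and $\log n\lesssim\log d$. This is essentially the optimal-value problem with one binary decision. For one decision with linear rewards, the optimal value can likewise be easier to estimate than the optimal rule \cite{Kong2020,Lee2023}. These results do not cover a corrected maximum that must itself enter further regressions and maxima.

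We show that the full logarithmic improvement survives any fixed number of stages, at every sample size and with unknown transition laws. For stratified working models with cell probabilities at least $1/d$, we construct an estimate of the target-stage Q-function with a tuning parameter $1\le L\le\log(ed)$. Apart from approximation error, its bias has order $\{d/(nL)\}^{1/2}$, and its variance in each unit direction is at most $e^{CL}/n$. Projection gives an oracle inequality with remainder $d/\{n\log(ed/m)\}$, and a lower bound shows that this order is optimal before the last stage. The main new ingredient is a composition theorem for measure-valued estimates. Its telescoping over resolutions follows the idea of sparse grids and multilevel simulation \cite{Smolyak1963,Giles2008}. The one-dimensional polynomial approximation and the moment-matching lower bound follow \cite{Lepski1999,CaiLow2011,WuYang2016,Jiao2018}. To our knowledge, neither the optimal remainder nor the resulting multistage Sobolev rate has been published.

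Section~\ref{sec:why} describes the obstacle. Section~\ref{sec:method} builds the estimator and states the composition theorem. Section~\ref{sec:risk} gives the risk bounds, their optimality and the Sobolev rate, and Section~\ref{sec:discussion} discusses their limits. All proofs appear in the Supplementary Material that follows.

\section{Why treatment maximisation limits model comparison}\label{sec:why}
We first specify the target and the working models. We then show that two standard ways of handling the maximum leave an error governed by the size of the downstream model.

\subsection{Working models and the prediction target}
We observe $n$ independent, identically distributed trajectories $(H_s,A_s,Y_s)_{s=1}^K$, with history $H_s$, treatment $A_s$ in a finite set $\cA$, and reward $Y_s\in[0,1]$. Put $V_{K+1}^*=0$ and
\[
 Q_s^*(h,a)=\E\{Y_s+V_{s+1}^*(H_{s+1})\mid H_s=h,A_s=a\},\qquad V_s^*(h)=\max_aQ_s^*(h,a).
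\]
Let $P_s$ be the law of $(H_s,A_s)$. Fix a target stage $t$ and an evaluation law $\nu_t$, with $L_2(\nu_t)$ inner product $\langle\cdot,\cdot\rangle_t$ and norm $\|\cdot\|_t$. As in \cite{Kojima2026}, the risk of a fit is $\cR_t(\widehat Q)=\E\|\widehat Q-Q_t^*\|_t^2$.

At stage $s$, a known map $x_s$ assigns each history to a stratum in a finite set $\cX_s$, and a known map $\phi_s$ gives regressors in $[0,1]^p$. A \emph{cell} is a pair $z\in\cX_s\times\cA$, and $Z_s=(x_s(H_s),A_s)$. The working model $\mathcal F_s$ consists of the functions $\phi_s(h)^{\mathsf T}\beta_{x_s(h),a}$, with a separate coefficient vector in each cell. Cell means correspond to $p=1$ and $\phi_s=1$; piecewise polynomials are another example. The models may be misspecified, and we write
\[
 \eta=\max_{t\le s\le K}\ \inf_{f\in\mathcal F_s}\|f-Q_s^*\|_{L_2(P_s)} .
\]

\begin{assumption}\label{ass}
For known $d\ge2$ and $c_0\in(0,1)$, and for $s=t,\ldots,K$:
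\begin{enumerate}
\item $\PP(A_s=a\mid H_s)\ge c_0$ for every treatment $a$;
\item $\PP(Z_s=z)\ge1/d$ for every cell $z$;
\item $\E\{\phi_s(H_s)\phi_s(H_s)^{\mathsf T}\mid Z_s=z\}\succeq c_0I_p$ for every cell $z$;
\item $\nu_t\le P_t/c_0$ as measures.
\end{enumerate}
\end{assumption}

There are at most $d$ cells per stage, and $d$ is of the order of their number when they are comparably likely. Treatment contrasts are unrestricted. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $(K,p,|\cA|,c_0)$ unless stated otherwise.

\subsection{How downstream noise becomes upstream bias}
An upstream regression averages over many downstream cells, which reduces their noise but not their bias. The following elementary result records the consequence when the target is a single number.

\begin{proposition}\label{prop:plugin}
Take two stages with independent uniform treatments in $\{-1,1\}$, no baseline covariate, $Y_1=0$ and $\nu_1=P_1$. Let the stage-2 stratum $U$ be uniform on $d/2$ values and independent of $A_1$, where $d$ is even and $n\ge d$.
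\begin{enumerate}
\item If $Y_2$ is an independent fair coin, Q-learning by cell means, with value $1/2$ in empty cells, has $\cR_1\ge cd/n$.
\item For any method of learning a stage-2 rule, there is a law of $Y_2$ given $(U,A_2)$ under which the exact stage-1 Q-function of the learned rule has $\cR_1\ge cd/n$.
\end{enumerate}
\end{proposition}

Supplementary Section~\ref{s:lower} contains the proof.

Part (b) applies even if the learned rule is evaluated without error. An improvement must therefore estimate the maximum without identifying the maximiser. Polynomial approximation does this for one maximum, but two difficulties arise when it is repeated. A corrected value has large variance, which the next maximum turns back into bias. Composing the polynomials avoids this, but multiplies their degrees and hence increases the variance of their unbiased estimates. The next section addresses both difficulties.

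\section{A multiresolution recursion}\label{sec:method}
We write Q-learning as a layered calculation and estimate each entry by signed measures at several resolutions. A budget then restricts how many entries use each resolution at once.

\subsection{The recursion as a layered calculation}
Put $q=p(p+3)/2$ and $\lambda=n/(2Kqd)$. Fix $L\ge1$, and suppose for now that $\lambda L\ge1$. Define
\[
 I=\lfloor\tfrac12\log_2(\lambda L)\rfloor,\qquad \eps=2^{-I},\qquad \eps_i=2^i\eps\quad(i\ge0),\qquad D_i=1/\eps_i\quad(i\le I).
\]
Then
\begin{equation}\label{eq:scales}
 \eps\le2(\lambda L)^{-1/2},\qquad D_i^2/\lambda\le4^{-i}L .
\end{equation}

A \emph{value site} at stage $s$ is a pair $(x,\varphi)$, with $x\in\cX_s$ and $\varphi$ on the grid of mesh $\eps$ in $[0,1]^p$. Let $\tau_s(h)$ be the site obtained from $(x_s(h),\phi_s(h))$ by rounding down. Stage $K+1$ has one value site, with value zero.

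Each cell $z$ at stage $s$ has $q$ \emph{moment sites}. Given a vector $v$ of next-stage values in $[0,1]$, their responses are
\begin{equation}\label{eq:response}
 \xi(v)=\phi_{sk}(H_s)\phi_{sl}(H_s)\quad(k\le l),\qquad
 \xi(v)=\tfrac12\phi_{sk}(H_s)\{Y_s/K+v_{\tau}\},
\end{equation}
where $\tau=\tau_{s+1}(H_{s+1})$. Every response has the form $\beta_0+\beta_1v_\tau$ with $\beta_0,\beta_1\ge0$ and $\beta_0+\beta_1\le1$. Moment site $j$ computes $F_j(v)=\E\{\xi(v)\mid Z_s=z\}$.

Arrange the two kinds of moments in a symmetric matrix $\Gamma_z$ and a vector $b_z$. Let $\Gamma_z^+$ be the Frobenius projection of $\Gamma_z$ onto $\{\Gamma:\Gamma\succeq c_0I_p\}$, and let $\clip$ be projection onto $[0,1]$. A value site computes
\begin{equation}\label{eq:value}
 F_{(x,\varphi)}=\max_a\ \clip\{2\varphi^{\mathsf T}(\Gamma^+_{x,a})^{-1}b_{x,a}\}.
\end{equation}
At stage $t$ we instead use \emph{output sites} $(x,\varphi,a)$ and omit the maximum. The maps at value and output sites are known, are $C$-Lipschitz, and have at most $q|\cA|$ inputs.

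List the layers as $\cS_0,\ldots,\cS_R$, where $R=2(K-t+1)$. Thus $\cS_0$ holds the output sites, $\cS_1$ the stage-$t$ moment sites, $\cS_2$ the stage-$(t+1)$ value sites, and so on. Their population values satisfy $u^R=0$ and $u^\ell_j=F_j(u^{\ell+1})$. Up to rounding and clipping, $Ku^0$ is the population Q-learning fit.

\subsection{Measure-valued estimates at each site}
A \emph{kernel} is a polynomial in $v$ whose coefficients are finite signed measures on $[0,1]$ and whose total mass is identically zero or identically one. We write $\delta_u$ for a point mass.

For an integer $D\ge1$, let $\zeta$ have the Jackson density $k_D$ on $[-\pi,\pi]$, proportional to $\{\sin(D'\vartheta/2)/\sin(\vartheta/2)\}^4$ with $D'=\lfloor D/2\rfloor+1$. For $u=\frac12+\frac32\cos\vartheta$, let $\sJ_D(u)$ be the law of $\clip\{\frac12+\frac32\cos(\vartheta+\zeta)\}$. It is a polynomial of degree at most $D$ in $u$, and it approximates $\delta_u$ on $[0,1]$ to resolution $1/D$. For $N\ge D$, define $\sU_{N,D}(y_1,\ldots,y_N)$ by replacing $u^k$ in $\sJ_D(u)$ with $e_k(y)/\binom Nk$, where $e_k$ is the elementary symmetric polynomial. If the $y_l$ are independent with mean $u$, its expectation is $\sJ_D(u)$.

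Every site $j$ receives kernels $\mu_{j,0},\ldots,\mu_{j,I}$ of mass one, with $\mu_{j,I}=\delta_0$. At a value or output site and for $i<I$, $\mu_{j,i}(v)$ is the law of $F_j$ when its inputs are drawn independently from $\sJ_{D_i}(v_{j'})$. At a moment site with observed responses $\xi_1,\ldots,\xi_N$, set
\begin{equation}\label{eq:kernel}
 \mu_{j,i}(v)=\delta_0+w_{D_i}(N)\big[\sU_{N,D_i}\{\xi_1(v),\ldots,\xi_N(v)\}-\delta_0\big].
\end{equation}
The weight is $w_D(N)=\ind\{N\ge\lambda/2\}$ when $D\le\lambda/4$. For larger $D$, Lemma~\ref{lem:count} gives an explicit signed weight that compensates for cells with too few observations. In both cases $w_D(N)=0$ for $N<2D$, and a term with zero weight is omitted.

For a polynomial $G$ on a unit cube, measure its size by
\[
 M(G;r)=\sum_{\alpha}\frac{r^{|\alpha|}}{\alpha!}\sup_v|\partial^\alpha G(v)|,
\]
where the sum includes $\alpha=0$. For a kernel of mass zero, use the same formula with the Kantorovich norm
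\[
 |\sigma|_W=\int_0^1|\sigma([0,y])|\,dy=\sup\Big\{\int f\,d\sigma:\ f\text{ is 1-Lipschitz}\Big\}.
\]
For $\Lambda\in\{0,L\}$ and a constant $c_*$, put
$\cE_i(r)=\exp\{c_*(1+r/\eps_i+4^{-i}\Lambda)\}$.
A layer's kernels are \emph{$\Lambda$-regular} if there are \emph{centres} $\bar u_j(v)\in[0,1]$ and a nonnegative \emph{transport matrix} $T$, with row sums at most one, such that
\begin{equation}\label{eq:regular}
 |\mu_{j,i}(v)-\delta_{\bar u_j(v)}|_W\le\eps_i\cE_i(0),\qquad
 M(\partial_{j'}\mu_{j,i};r)\le T_{jj'}\cE_i(r)
\end{equation}
for all $j,j',i,v$ and $r\ge0$. The next result verifies these conditions and bounds the effect of one observation.

\begin{proposition}\label{prop:kernels}
There is a constant $c_*$ for which the following statements hold.
\begin{enumerate}
\item The kernels of a value or output layer are $0$-regular with centres $F_j$, and $T_{jj'}=0$ unless $j'$ is an input of $j$.
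\item If each moment site has a Poisson sample of mean size at least $\lambda$, the expectations of \eqref{eq:kernel} are $0$-regular with centres $F_j$.
\item For every realised sample, the kernels \eqref{eq:kernel} are $L$-regular. Here $T_{jj'}$ is the fraction of observations at $j$ with $\tau=j'$, or zero if there are none at $j$.
\item Adding one observation to a sample of size $N$ changes $\mu_{j,i}$ by a kernel $\sigma_i$ with $M(\sigma_i;r)\le\omega(N)\cE_i(r)$, where $\Lambda=L$ and $\omega(N)=(N+1)^{-1}+\ind\{N<\lambda/2\}$.
\end{enumerate}
\end{proposition}

Supplementary Sections~\ref{s:lemmas} and \ref{s:kernels} contain the proof.

\subsection{Combining resolutions across stages}
Using the finest kernel everywhere would give small bias, but each site would contribute a factor $e^{CL}$ to our variance bound. We therefore expand in increments. Put $\Delta_{j,i}=\mu_{j,i}-\mu_{j,i+1}$ for $i<I$ and $\Delta_{j,I}=\mu_{j,I}$. For an assignment $\mathbf i=(i_j)$ of levels to the sites of a layer, let $n_i$ count the sites at level $i$. Given an integer budget $b$, define
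\begin{equation}\label{eq:T}
 \cT G(v)=\sum_{\mathbf i:\ n_i\le b3^i\text{ for all }i<I}\ \int G\ d\bigotimes_j\Delta_{j,i_j}(v).
\end{equation}
This turns a polynomial in one layer's values into a polynomial in the next layer's values. It is linear in $G$ and in the family of kernels at each site. Set
\[
 \|G\|_B=\sup_{k=0,1,\ldots}e^{-B3^k}M(G;\eps_k).
\]
The composition theorem says that this growth condition is reproduced from layer to layer, with constants that do not depend on the numbers of sites or on $\eps$.

\begin{proposition}\label{prop:composition}
For each $B\ge1$ there are $b$, $B'\ge1$ and $C$, depending only on $(B,c_*)$, such that the following hold for every $\Lambda$-regular layer and polynomial $G$.
\begin{enumerate}
\item $\|\cT G\|_{B'}\le Ce^{C\Lambda}\|G\|_B$.
\item Replace the kernels at one site $j$ by kernels $\sigma_i$ of mass zero, with $\sigma_I=0$ and $M(\sigma_i;r)\le\omega\cE_i(r)$ for all $r\ge0$. The resulting operator satisfies $\|\cT_{j,\sigma}G\|_{B'}\le Ce^{C\Lambda}\omega\|\partial_jG\|_B$. Consequently,
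\begin{equation}\label{eq:gradient}
 \|\partial_{j'}\cT G\|_{B'}\le Ce^{C\Lambda}\sum_jT_{jj'}\|\partial_jG\|_B .
\end{equation}
\item If $\Lambda=0$, then $\sup_v|\cT G(v)-G\{\bar u(v)\}|\le C\eps\sum_j\|\partial_jG\|_B$.
\end{enumerate}
\end{proposition}

Supplementary Section~\ref{s:composition} contains the proof.

The argument rests on $2<3<4$. Moving to a coarser level halves the polynomial degree, triples the budget and divides the logarithmic sampling cost by four. Hence $\sum_{i<k}3^i2^{k-i}\le2\cdot3^k$, which preserves the growth condition. Also $\sum_i3^i4^{-i}L\le4L$, which keeps the total sampling cost at $e^{CL}$ however many levels there are.

\medskip
\noindent\textbf{Algorithm 1. Multiresolution estimate of the target-stage Q-function.}
\begin{enumerate}
\item Draw $N_*\sim\mathrm{Poisson}(n/2)$. Return zero if $N_*>n$ or $\lambda L<1$.
\item Give each of the first $N_*$ participants an independent uniform label among the $Kq$ stage--moment pairs. A participant supplies a response \eqref{eq:response} only for that pair, in the cell occupied at that stage.
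\item Form the kernels and the operators $\cT_0,\ldots,\cT_{R-1}$. Starting from $B_0=1$, take the budget of $\cT_\ell$ and $B_{\ell+1}=B'$ from Proposition~\ref{prop:composition} with $B=B_\ell$.
\item For the output site $j=(\tau_t(h),a)$, put $G_0(u)=u_j$ and return
\[
 \widehat Q_t^L(h,a)=K\,(\cT_{R-1}\cdots\cT_0G_0)(0).
\]
\end{enumerate}

\section{Target-stage risk and the optimal remainder}\label{sec:risk}
We now bound the bias and variance of Algorithm 1, derive an oracle inequality, and show that its remainder has the smallest possible order.

\subsection{Bias and variance at a prespecified stage}
The first theorem shows that the sample size in the bias can be multiplied by $L$ through the whole recursion.

\begin{theorem}\label{thm:bv}
Under Assumption~\ref{ass}, for every $n\ge1$, $1\le L\le\log(ed)$ and $g\in L_2(\nu_t)$,
\begin{gather}
 \|\E\widehat Q_t^L-Q_t^*\|_t\le C\Big(\eta+\sqrt{\frac d{nL}}\Big),\label{eq:bias}\\
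 \Var\langle g,\widehat Q_t^L\rangle_t\le\frac{e^{CL}}n\|g\|_t^2,\qquad
 \E\|\widehat Q_t^L-\E\widehat Q_t^L\|_t^2\le\frac{e^{CL}|\cX_t|}n.\label{eq:variance}
\end{gather}
\end{theorem}

Supplementary Section~\ref{s:upper} contains the proof.

The number of downstream cells does not appear in \eqref{eq:variance}. When only a few target-stage directions are needed, $L$ can therefore be taken of order $\log d$.

\subsection{An oracle inequality and a matching lower bound}
For $1\le m\le d$, define
\[
 \psi(n,d,m)=\min\Big\{1,\ \frac{d}{n\log(ed/m)}\Big\}.
\]
Balancing the bias against the variance in $m$ directions gives the tuning guarantee.

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass}, let $1\le m\le d$ and $L=\max\{1,c_1\log(ed/m)\}$, where $c_1>0$ is a sufficiently small constant.
\begin{enumerate}
\item Suppose that $\nu_t$ is known. Let $\cV\subset L_2(\nu_t)$ be a fixed linear space of dimension at most $m$, with orthogonal projection $\Pi_\cV$. Then
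\begin{equation}\label{eq:oracle}
 \cR_t(\Pi_\cV\widehat Q_t^L)\le\inf_{f\in\cV}\|f-Q_t^*\|_t^2+C\{\eta^2+\psi(n,d,m)\}.
\end{equation}
\item If $|\cX_t|\le m$, then $\cR_t(\widehat Q_t^L)\le C\{\eta^2+\psi(n,d,m)\}$, and $\nu_t$ need not be known.
\end{enumerate}
\end{theorem}

The proof is also in Supplementary Section~\ref{s:upper}.

Inequality \eqref{eq:oracle} covers two kinds of library. Suppose first that all completed fits have target-stage predictions in a fixed space $\cV$, such as a common wide model. The benchmark is then no larger than the smallest of their risks. The fits may be arbitrarily numerous, may use the same observations, and may involve hard selection at any stage. Alternatively, $J\le d$ arbitrary fits may come from independent participants. Taking $\cV$ to be their span and conditioning on them, we compete with their best linear combination at cost $C\{\eta^2+\psi(n,d,J)\}$.

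The next theorem shows that one downstream maximum already forces this cost.

\begin{theorem}\label{thm:lower}
Let $t<K$, $|\cA|=2$, $n\ge1$, and let $m$ be an integer with $1\le m\le d/2$. There are strata, an evaluation law, an $m$-dimensional space $\cV$ and a family $\mathcal P$ of trial laws with the following properties. Every law in $\mathcal P$ satisfies Assumption~\ref{ass} with $p=1$, $c_0=1/2$, $\eta=0$ and $Q_t^*\in\cV$, and
\[
 \inf_{\widehat Q}\sup_{P\in\mathcal P}\cR_t(\widehat Q)\ge c\,\psi(n,d,m)
\]
for a universal $c>0$. When $m=1$, there are also two constant functions $f_0,f_1$ such that
\[
 \inf_{\widehat Q}\sup_{P\in\mathcal P}\Big\{\cR_t(\widehat Q)-\min_{j=0,1}\|f_j-Q_t^*\|_t^2\Big\}\ge c\,\psi(n,d,1).
\]
\end{theorem}

Supplementary Section~\ref{s:lower} contains the proof.

For correctly specified working models, $\psi$ is thus the minimax order at every nonterminal stage, and further stages affect only the constant. For fixed $\theta<1$, it has the same order for all $m\le d^\theta$. In the worst case, competing with two constants is as costly as competing with a space of that dimension. When $m$ is proportional to $d$, the order returns to $\min(1,d/n)$.

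\subsection{The optimal value with continuous covariates}
Because Theorem~\ref{thm:oracle} is sharp when $n$ is much larger than $d$, it can be combined with a sieve approximation. Fix integers $\gamma,d_X,K\ge1$, binary treatments and $c_0\le1/2$. Let $\mathcal P_\gamma$ be the class of trials with rewards in $[0,1]$ that satisfy Assumption~\ref{ass}(a) and the following conditions at every stage. The history contains a covariate $X_s\in[0,1]^{d_X}$ with density between $c_0$ and $1/c_0$. Each $Q_s^*(\cdot,a)$ depends only on $X_s$ and belongs to the $L_2$ Sobolev space of order $\gamma$, with $\sum_{|\alpha|=\gamma}\|\partial^\alpha Q_s^*(\cdot,a)\|_2^2\le1$.

\begin{corollary}\label{cor}
For all sufficiently large $n$, with constants depending on $(K,\gamma,d_X,c_0)$,
\[
 \inf_{\widehat V}\sup_{P\in\mathcal P_\gamma}\E\{\widehat V-\E V_1^*(H_1)\}^2\asymp(n\log n)^{-2\gamma/(2\gamma+d_X)}.
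\]
\end{corollary}

Supplementary Section~\ref{s:sobolev} contains the proof.

For a single $L_1$ norm in Gaussian white noise, the corresponding rate is established in \cite{Han2020}, following \cite{Lepski1999}. The corollary attains it through $K$ nested maxima, without separate smoothness assumptions on the transition laws or covariate densities.

\section{Discussion}\label{sec:discussion}
Without a treatment gap, the cost of tuning at a nonterminal stage is governed mainly by the size of the downstream model. For $m\ll d\le n$, it is much larger than the regression remainder $m/n$, but smaller than the order $d/n$ in Proposition~\ref{prop:plugin}. The improvement persists through repeated maximisation because the layers exchange signed measures, and their fine increments are used only a limited number of times.

The results concern statistical order. The sum \eqref{eq:T} is finite but very large, and our constants grow rapidly with $K$. We have not shown that the rate can be attained in polynomial time or for a growing number of stages. With $d$ fixed and a treatment gap, the first-order risk identities of \cite{Kojima2026} are more precise than our bounds. We also require a lower bound on cell probabilities, and fits computed from the same observations are covered only when their target-stage predictions lie in a fixed space.

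\section*{Data availability}
This work is theoretical and uses no data.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

For a set $U$ of coordinates, $\partial_U$ differentiates once in each. We use three consequences of the definition of $M$ and Taylor's formula. It is submultiplicative. It does not increase when variables are replaced by responses $\beta_0+\beta_1v_\tau$ as in \eqref{eq:response}. Finally, for polynomials and for kernels,
\begin{equation}\label{eq:first}
 \sum_{\alpha\ne0}\frac{r^{|\alpha|}}{\alpha!}\sup|\partial^\alpha G|\le r\sum_jM(\partial_jG;r).
\end{equation}

\section{Polynomial and counting lemmas}\label{s:lemmas}
The Jackson density is an even nonnegative trigonometric polynomial of degree at most $D$. It satisfies $\E\zeta^2\le C/D^2$ and $k_D(0)\ge cD$ \cite[Chapter 7]{DeVore1993}.

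\begin{lemma}\label{lem:jackson}
The map $\sJ_D$ is a polynomial of degree at most $D$. For $u\in[0,1]$ and $k\ge0$,
\[
 \int|y-u|\,\sJ_D(u)(dy)\le\frac CD,\qquad
 \|\sJ_D^{(k)}(u)\|_{\rm TV}\le(CD)^k,\qquad
 |\sJ_D^{(k+1)}(u)|_W\le2(CD)^k .
\]
\end{lemma}

\begin{proof}
For continuous $f$, put $P_f(u)=\int f\,d\sJ_D(u)$. As a function of $\vartheta$, this is the convolution of an even function with $k_D$. It is therefore a cosine polynomial of degree at most $D$, and hence a polynomial in $u$. Interpolation at $D+1$ points gives the signed-measure coefficients. The first bound follows from $\E|\zeta|\le C/D$.

Let $P$ have degree at most $D$ and satisfy $|P|\le1$ on $[-\frac12,\frac32]$. The maximum principle gives $|P(\frac12+\cos w)|\le e^{D|\operatorname{Im}w|}$. If $z=\frac12+\cos w$ and $u\in[0,1]$, then $|\operatorname{Im}w|\le C|z-u|$. For $|z-u|\le\frac14$ this holds because $\arccos$ has bounded derivative on the disc of radius $\frac34$. Otherwise it follows from $|\operatorname{Im}w|\le|\cos w|\le3|z-u|$. Cauchy's estimate with radius $k/D$ now gives $|P^{(k)}(u)|\le(CD)^k$.

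Apply this to $P_f$ with $|f|\le1$ to get the second bound. If $f$ is 1-Lipschitz, then $P_f$ is $\frac32$-Lipschitz in $\vartheta$. Thus $|P_f'|\le1/|\sin\vartheta|\le2$ on $[-\frac12,\frac32]$, and the same estimate for $P_f'/2$ gives the third bound.
\end{proof}

\begin{lemma}\label{lem:ustat}
If $N\ge\max(2D,\lambda/2)$ and $y\in[0,1]^N$ has mean $\bar y$, then
\[
 |\sU_{N,D}(y)-\delta_{\bar y}|_W\le D^{-1}e^{C(1+D^2/\lambda)},\qquad
 M(\partial_{y_l}\sU_{N,D};r)\le N^{-1}e^{C(1+Dr+D^2/\lambda)} .
\]
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree at most $N$, let $U_N[P]$ be the unique symmetric multi-affine polynomial equal to $P(u)$ at $(u,\ldots,u)$. Uniqueness gives
\begin{gather}
 U_N[P](y)=\sum_k\frac{P^{(k)}(\bar y)}{k!}\,\frac{e_k(y-\bar y)}{\binom Nk},\label{eq:blossom}\\
 \partial_UU_N[P](y)=\frac{U_{N-k}[P^{(k)}](y_{U^c})}{N(N-1)\cdots(N-k+1)}\qquad(|U|=k).\label{eq:blossomder}
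\end{gather}
We use a standard estimate for centred symmetric polynomials; compare \cite{Bobkov2005}. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, we have $|\prod_l\{1+z(y_l-\bar y)\}|\le e^{N|z|^2/2}$. Cauchy's estimate at $|z|^2=k/N$ and $\binom Nk\ge(N/k)^k$ give $|e_k(y-\bar y)|/\binom Nk\le(ek/N)^{k/2}$. By $k^k\le e^kk!$ and the Cauchy--Schwarz inequality, for $a>0$,
\begin{equation}\label{eq:series}
 \sum_{k\ge0}\frac{a^k}{k!}\Big(\frac{ek}N\Big)^{k/2}\le\sum_{k\ge0}\frac{(ea/\sqrt N)^k}{\sqrt{k!}}\le\sqrt2\,e^{e^2a^2/N}.
\end{equation}

Take $P=P_f$ with $f$ 1-Lipschitz. Lemma~\ref{lem:jackson}, \eqref{eq:blossom} and \eqref{eq:series} give the first assertion. For $|U|=k+1\le D$ we have $N-k-1\ge N/2$. Applying the same bounds to $P_f^{(k+1)}$ in \eqref{eq:blossomder} yields
\[
 |\partial_U\sU_{N,D}|_W\le C(CD)^k(2/N)^{k+1}e^{CD^2/\lambda}.
\]
Derivatives of higher order, or repeated in one coordinate, vanish. At most $N^k/k!$ such sets $U$ contain $l$. Multiplying by $r^k$ and summing proves the second assertion.
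\end{proof}

The next construction uses alternating weights on counts, as in extrapolation for unseen species \cite{Orlitsky2016}.

\begin{lemma}\label{lem:count}
There are weights $w_D(N)$, vanishing unless $N\ge\max(2D,\lambda/2)$, such that
\begin{equation}\label{eq:w}
 |w_D(N)-\ind\{N\ge\lambda/2\}|\le\frac{e^{C(1+D^2/\lambda)}}{D(N+1)}.
\end{equation}
If $N$ is Poisson with mean $\lambda'\ge\lambda$, then $0\le1-\E w_D(N)\le1/D$.
\end{lemma}

\begin{proof}
For $D\le\lambda/4$, take the indicator. Chebyshev's inequality gives $\PP(N<\lambda/2)\le4/\lambda'\le1/D$.

For $D>\lambda/4$, put $\beta=64D/\lambda$ and $a(k)=2\,k!\,(-4\beta)^k/(2k+2)!$. Then $a(0)=1$ and $|a(k)|\le(4\beta)^k/k!\le e^{8\beta}2^{-k}$. Allocate $N$ items independently and uniformly to $4D$ boxes, with counts $N_1,\ldots,N_{4D}$. Define
\[
 w_D(N)=\E\Big[\sum_{|U|\le2D}\ \prod_{l\in U}a(N_l)\prod_{l\notin U}\{1-a(N_l)\}\ \Big|\ N\Big],
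\]
where $U$ ranges over sets of boxes. A nonzero term requires at least $2D$ nonempty boxes, and $2D>\lambda/2$. This proves the vanishing claim.

The sum over all $U$ is one, so $1-w_D(N)$ is the same expression with $|U|>2D$. For such $U$, $\E(2^{-\sum_{l\in U}N_l}\mid N)\le(3/4)^N$. Therefore
\[
 |1-w_D(N)|\le(4e^{8\beta})^{4D}(3/4)^N .
\]
Since $D\le4D^2/\lambda$ and $\ind\{N<\lambda/2\}\le2D/(N+1)$, this implies \eqref{eq:w}.

For Poisson $N$, the box counts are independent with mean $y=\lambda'/(4D)$, and $\beta y\ge16$. Summing the power series gives
\[
 \bar a:=\E a(N_1)=e^{-y}\,\frac{\sin^2\sqrt{\beta y}}{\beta y}\in[0,1/16].
\]
Hence $1-\E w_D(N)=\PP\{\mathrm{Bin}(4D,\bar a)>2D\}\le2^{4D}16^{-2D}\le1/D$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kernels}}\label{s:kernels}
All claims are immediate for $i=I$, because $\eps_I=1$. Fix $i<I$ and $D=D_i$.

(a) The first bound of Lemma~\ref{lem:jackson} and the Lipschitz property give $|\mu_{j,i}(v)-\delta_{F_j(v)}|_W\le C/D$. For $\alpha\ne0$, use the third bound in one differentiated coordinate and the second in all other inputs. This gives $|\partial^\alpha\mu_{j,i}|_W\le C(CD)^{|\alpha|-1}$. Thus $M(\partial_{j'}\mu_{j,i};r)\le Ce^{CDr}$ for each input $j'$, and we may take $T_{jj'}=1/(q|\cA|)$ on the inputs.

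(b) Put $\bar w=\E w_D(N)\in[1-1/D,1]$. The expected kernel is $(1-\bar w)\delta_0+\bar w\sJ_D\{F_j(v)\}$, which is within $C/D$ of $\delta_{F_j(v)}$. The map $F_j$ is affine, with $0\le\partial_{j'}F_j\le T_{jj'}:=\PP(\tau=j'\mid Z_s=z)$. Lemma~\ref{lem:jackson} gives $M(\partial_{j'}\E\mu_{j,i};r)\le2T_{jj'}e^{CDr}$.

(c) If $N<\lambda/2$, all kernels equal $\delta_0$ and we take centre zero. Otherwise take the sample mean $\bar\xi(v)$. Write $w=w_D(N)$ and $\sU_N=\sU_{N,D}\{\xi_1(v),\ldots,\xi_N(v)\}$. Then
\[
 \mu_{j,i}-\delta_{\bar\xi}=w(\sU_N-\delta_{\bar\xi})+(1-w)(\delta_0-\delta_{\bar\xi}).
\]
Lemma~\ref{lem:ustat} and \eqref{eq:w} bound its norm by $D^{-1}e^{C(1+D^2/\lambda)}$. By the chain rule, $\partial_{j'}\mu_{j,i}$ is $w$ times a sum of the kernels $\partial_{y_l}\sU_{N,D}$ over observations with $\tau=j'$, with coefficients in $[0,1]$. Its size is therefore at most $T_{jj'}e^{C(1+Dr+D^2/\lambda)}$. Now use \eqref{eq:scales}.

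(d) The change is
\[
 \{w_D(N+1)-w_D(N)\}(\sU_{N+1}-\delta_0)+w_D(N)(\sU_{N+1}-\sU_N),
\]
and Lemma~\ref{lem:ustat} applies to each term whose coefficient is nonzero. By \eqref{eq:w}, the first coefficient has modulus at most $\omega(N)e^{C(1+D^2/\lambda)}$. Lemma~\ref{lem:ustat} and \eqref{eq:first} give $M(\sU_{N+1}-\delta_0;r)\le e^{C(1+Dr+D^2/\lambda)}$. A U-statistic is the average of its leave-one-out versions, so multi-affinity gives
\[
 \sU_{N+1}-\sU_N=\frac1{N+1}\sum_{l=1}^N(\xi_{N+1}-\xi_l)\,\partial_{y_l}\sU_{N,D}(\xi_1,\ldots,\xi_N).
\]
Here $M(\xi_{N+1}-\xi_l;r)\le1+2r\le e^{2Dr}$. Lemma~\ref{lem:ustat}, \eqref{eq:w} and \eqref{eq:scales} complete the proof. \qed

\section{Proof of Proposition~\ref{prop:composition}}\label{s:composition}
\paragraph{A bound for products of kernels.}
For a kernel $\mu$ of mass zero, put $\bar M(\mu;r)=M(\mu;r)$. For a kernel of mass one at site $j$, define $\bar M$ in the same way, but with $\sup_v|\mu(v)-\delta_{\bar u_j(v)}|_W$ as the term $\alpha=0$. Given one kernel $\mu_j$ at each site, let $U_0$ be the set of sites whose kernel has mass zero. We claim that
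\begin{equation}\label{eq:tensor}
 M\Big(\int G\,d\bigotimes_j\mu_j;\ r\Big)\le\sum_{U\supseteq U_0}\|\partial_UG\|_\infty\prod_{j\in U}\bar M(\mu_j;r).
\end{equation}
To see this, differentiate in $v$ by the Leibniz rule. Then split every undifferentiated factor of mass one as $\delta_{\bar u_j(v)}+(\mu_j-\delta_{\bar u_j(v)})$. In each resulting term, let $U\supseteq U_0$ be the set of factors of mass zero; the other factors are point masses. Apply $\int f\,d\sigma=-\int_0^1f'(y)\sigma([0,y])\,dy$ in every coordinate in $U$. The term is at most $\|\partial_UG\|_\infty$ times the product of the Kantorovich norms. Summation gives \eqref{eq:tensor}. If $U_0$ is empty, the same expansion bounds $|\int G\,d\bigotimes_j\mu_j(v)-G\{\bar u(v)\}|$ by the terms with $U\ne\emptyset$.

Let $\bar\cE_i$ be $\cE_i$ with $c_*$ replaced by $\bar c=c_*+1$. It decreases with $i$. By \eqref{eq:regular} and \eqref{eq:first},
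\begin{equation}\label{eq:sizes}
 \bar M(\mu_{j,i};r)\le(\eps_i+r)\cE_i(r)\le\eps_i\bar\cE_i(r),\qquad
 \bar M(\Delta_{j,i};r)\le3\eps_i\bar\cE_i(r)\quad(i<I).
\end{equation}
Choose an integer $k_0$ with $2^{k_0}\ge11e^{3\bar c}$, and an integer $b$ with $b\log2\ge B3^{k_0}+1$.

\paragraph{Imposing the constraints one at a time.}
Let $\cT^{(l)}$ be \eqref{eq:T} with only the constraints for $i<l$ imposed, so that $\cT^{(I)}=\cT$. The unconstrained increments at site $j$ sum to $\mu_{j,l}$. Thus $\cT^{(l)}$ sums over choices of one of $\Delta_{j,0},\ldots,\Delta_{j,l-1},\mu_{j,l}$ at each site, subject to $n_i\le b3^i$ for $i<l$. Similarly, $\cT^{(l)}-\cT^{(l+1)}$ sums over choices from $\Delta_{j,0},\ldots,\Delta_{j,l},\mu_{j,l+1}$, subject to the same constraints and to $n_l>b3^l$.

Fix $k\ge0$ with $4^k\ge\Lambda$, and put $r=\eps_k$ and $l_0=\min(k,I)$. For $i\ge k$ we have $\bar\cE_i(r)\le e^{3\bar c}$. For $i<l_0$, set $z_i=1/\bar\cE_i(r)$. Then
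\[
 \Omega:=\prod_{i<l_0}z_i^{-b3^i}\le\exp\Big\{\bar cb\sum_{i<k}3^i(1+2^{k-i}+4^{-i}\Lambda)\Big\}\le e^{4\bar cb(3^k+\Lambda)} .
\]

For $k\le l<I$, every choice occurring in $\cT^{(l)}-\cT^{(l+1)}$ satisfies
\[
 1\le\Omega\,2^{-b3^l}\,2^{n_l}\prod_{i<l_0}z_i^{n_i}.
\]
Apply \eqref{eq:tensor} to each choice, noting that its set $U_0$ is nonempty. Insert the displayed factor and then drop all constraints. For fixed $U$, sites outside $U$ must carry $\mu_{j,l+1}$. The sum over the choices at sites in $U$ factorises, with weight $z_i$ on $\Delta_{j,i}$ for $i<l_0$, weight two on $\Delta_{j,l}$, and weight one otherwise. By \eqref{eq:sizes}, each such site contributes at most
\[
 e^{3\bar c}\Big(3\sum_{i<l}\eps_i+6\eps_l+\eps_{l+1}\Big)\le11e^{3\bar c}\eps_l\le\eps_{l+k_0}.
\]
By the choice of $b$, it follows that
\begin{equation}\label{eq:step}
 M(\cT^{(l)}G-\cT^{(l+1)}G;r)
 \le\Omega\,2^{-b3^l}\sum_{U\ne\emptyset}\|\partial_UG\|_\infty\,\eps_{l+k_0}^{|U|}
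 \le\Omega\,e^{-3^l}\|G\|_B .
\end{equation}

For $\cT^{(l_0)}$, use $1\le\Omega\prod_{i<l_0}z_i^{n_i}$ in the same way. Each site in $U$ contributes at most $3\eps_k+\bar M(\mu_{j,l_0};r)\le\eps_{k+k_0}$. When $k>I$, this uses $\bar M(\delta_0;r)\le1\le\eps_k$. Hence
\begin{equation}\label{eq:base}
 M(\cT^{(l_0)}G;r)\le\Omega\,M(G;\eps_{k+k_0})\le\Omega\,e^{B3^{k+k_0}}\|G\|_B .
\end{equation}

\paragraph{Part (a).}
Adding \eqref{eq:step} over $k\le l<I$ to \eqref{eq:base} gives $M(\cT G;\eps_k)\le e^{C(3^k+\Lambda)}\|G\|_B$ whenever $4^k\ge\Lambda$. If $4^k<\Lambda$, use monotonicity in $r$ and the least $k'$ with $4^{k'}\ge\Lambda$, for which $3^{k'}\le4\Lambda$. This proves (a) for all sufficiently large $B'$.

\paragraph{Part (b).}
Repeat the argument with the modified site $j$. All its factors have mass zero, so $j\in U$. Its weighted contribution is at most $\omega e^{3\bar c}(2l+5)$ in \eqref{eq:step} and $\omega e^{3\bar c}(2k+1)$ in \eqref{eq:base}. The other sites are handled by
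\[
 \sum_{U\ni j}\|\partial_UG\|_\infty\,\rho^{|U|-1}\le M(\partial_jG;\rho).
\]
Since $\sum_l(2l+5)e^{-3^l}<\infty$ and $2k+1\le e^{3^k}$, the stated bound follows after enlarging $B'$. The product rule gives $\partial_{j'}\cT G=\sum_j\cT_{j,\partial_{j'}\mu_j}G$. Together with \eqref{eq:regular}, this proves \eqref{eq:gradient}.

\paragraph{Part (c).}
Take $k=0$, so that $\Omega=1$, and put $S=\sum_j\|\partial_jG\|_B$. Applying \eqref{eq:first} to the middle expression in \eqref{eq:step} gives $|\cT^{(l)}G-\cT^{(l+1)}G|\le\eps_{l+k_0}e^{-3^l}S$. The remark after \eqref{eq:tensor} gives $|\cT^{(0)}G(v)-G\{\bar u(v)\}|\le\eps_{k_0}e^{B3^{k_0}}S$. The total is at most $C\eps S$, because $\sum_l2^le^{-3^l}<\infty$. \qed

\section{Proofs of Theorems~\ref{thm:bv} and \ref{thm:oracle}}\label{s:upper}
If $\lambda L<1$, the estimate is zero and Theorem~\ref{thm:bv} follows from $0\le Q_t^*\le K$. Assume that $\lambda L\ge1$. We first allow an unlimited supply of participants, so that the event $N_*>n$ needs no special treatment. By Poisson splitting, the moment sites then have independent Poisson samples. A site $j$ whose cell has probability $\pi_j$ has mean sample size $\lambda_j=n\pi_j/(2Kq)\ge\lambda$.

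Let $G_0(u)=\sum_jg_ju_j$ be any linear function of the output sites, and put $\widehat G_0=G_0$ and $\widehat G_{\ell+1}=\cT_\ell\widehat G_\ell$. By linearity, $K\widehat G_R(0)$ is the corresponding combination of the values of $\widehat Q_t^L$. We have $\|G_0\|_{B_0}\le\sum_j|g_j|$ and $\|\partial_jG_0\|_{B_0}\le|g_j|$, and always $\|G\|_\infty\le e^B\|G\|_B$. In particular, Proposition~\ref{prop:composition}(a) gives the deterministic bound
\begin{equation}\label{eq:sup}
 |\widehat Q_t^L|\le e^{CL}.
\end{equation}

\paragraph{Bias.}
The operator \eqref{eq:T} is linear in each site's kernels, and different sites use independent data. For fixed $D$ and $\lambda$, the total variation of \eqref{eq:kernel} is bounded over all samples. Fubini's theorem therefore shows that $G_\ell=\E\widehat G_\ell$ obeys the same recursion with the expected kernels. These are $0$-regular with centres $F_j$. Summing \eqref{eq:gradient} over $j'$ gives $\sum_j\|\partial_jG_\ell\|_{B_\ell}\le C\sum_j|g_j|$ for every $\ell$. Proposition~\ref{prop:composition}(c) then gives
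\[
 |G_{\ell+1}(u^{\ell+1})-G_\ell(u^\ell)|\le C\eps\sum_j|g_j| .
\]
Let $\widetilde Q_s(h,a)$ be $K$ times the clipped expression in \eqref{eq:value}, evaluated at $\tau_s(h)$ and the population moments. Put $\widetilde V_s=\max_a\widetilde Q_s$ and $\widetilde V_{K+1}=0$. Taking $G_0(u)=u_j$ and summing over $\ell$ gives $\|\E\widehat Q_t^L-\widetilde Q_t\|_\infty\le C\eps$.

Before rounding and clipping, $\widetilde Q_s$ is the least-squares projection of $Y_s+\widetilde V_{s+1}(H_{s+1})$ on $\mathcal F_s$. Its coefficients are bounded by Assumption~\ref{ass}(c), so rounding changes it by at most $C\eps$. Clipping cannot increase its distance from $Q_s^*\in[0,K]$. Projection and conditional expectation are $L_2$ contractions, and Assumption~\ref{ass}(a) controls the maximum over treatments. Hence
\[
 \|\widetilde Q_s-Q_s^*\|_{L_2(P_s)}\le C\eps+\eta+c_0^{-1/2}\|\widetilde Q_{s+1}-Q_{s+1}^*\|_{L_2(P_{s+1})},
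\]
with the last term absent for $s=K$. Iteration, Assumption~\ref{ass}(d) and \eqref{eq:scales} prove \eqref{eq:bias}.

\paragraph{Variance.}
Define row vectors $g^0=(|g_j|)$ and $g^{\ell+1}=g^\ell T^\ell$, where $T^\ell$ is the realised transport matrix of layer $\ell$. By \eqref{eq:gradient}, $\|\partial_j\widehat G_\ell\|_{B_\ell}\le e^{CL}g_j^\ell$. Add one observation at a moment site $j\in\cS_\ell$ that has $N_j$ observations. Apply Proposition~\ref{prop:kernels}(d) and Proposition~\ref{prop:composition}(b) to that layer, and Proposition~\ref{prop:composition}(a) to the remaining layers. The value $\widehat G_R(0)$ changes by at most $e^{CL}\omega(N_j)g_j^\ell$.

The weight $g_j^\ell$ depends only on layers before $\ell$, so it is independent of $N_j$. Moreover, $\E\omega(N_j)^2\le C/\lambda_j^2$, because $\E(N_j+1)^{-2}\le2/\lambda_j^2$ and $\PP(N_j<\lambda/2)\le e^{-\lambda_j/8}$. The Poisson Poincar\'e inequality \cite[Theorem 18.7]{Last2017} bounds the variance of a square-integrable function of a Poisson process by the expected squared effect of adding one point, integrated against the intensity. It gives
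\begin{equation}\label{eq:poincare}
 \Var\widehat G_R(0)\le\frac{e^{CL}}n\sum_{\ell\text{ odd}}\ \sum_{j\in\cS_\ell}\frac{\E(g_j^\ell)^2}{\pi_j}.
\end{equation}

Let $\pi_s(x)=\PP\{x_s(H_s)=x\}$. Let $W_s(x)$ be the total weight on the stage-$s$ value or output sites of stratum $x$, and put $\Xi_s=\sum_x\E W_s(x)^2/\pi_s(x)$. A stage-$s$ moment site $j$ in stratum $x$ has weight at most $W_j:=W_s(x)$, and $\pi_j\ge c_0\pi_s(x)$. The double sum in \eqref{eq:poincare} is thus at most $C\sum_{s=t}^K\Xi_s$.

For such a site, let $p_j(x')$ be the conditional probability that the next stratum is $x'$. Let $\widehat p_j(x')$ be the corresponding sample fraction, or zero if $N_j=0$. Then $W_{s+1}(x')=\sum_jg_j^\ell\widehat p_j(x')\le\sum_jW_j\widehat p_j(x')$. The fractions are independent across sites and independent of $W_s$. They satisfy $\E\widehat p_j\le p_j$ and
\[
 \Var\widehat p_j\le p_j\,\E(N_j^{-1}\ind\{N_j\ge1\})+p_j^2e^{-\lambda_j}\le3p_j/\lambda_j .
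\]
Since $\sum_j\pi_jp_j(x')=q\pi_{s+1}(x')$, the Cauchy--Schwarz inequality gives
\[
 \E\{W_{s+1}(x')^2\mid W_s\}\le\sum_j\frac{W_j^2p_j(x')}{\pi_j}\Big\{q\pi_{s+1}(x')+\frac{3\pi_j}{\lambda_j}\Big\}.
\]
Here $\pi_j/\lambda_j=1/(d\lambda)\le L\pi_{s+1}(x')$. Dividing by $\pi_{s+1}(x')$ and summing yields $\Xi_{s+1}\le CL\,\Xi_s$. Consequently $\Var\widehat G_R(0)\le e^{CL}\Xi_t/n$.

For $\langle g,\widehat Q_t^L\rangle_t$, take $g_j$ to be the integral of $g\,d\nu_t$ over the pairs $(h,a)$ assigned to site $j$. The Cauchy--Schwarz inequality and Assumption~\ref{ass}(d) give $\Xi_t\le\|g\|_t^2/c_0$. For one output site in stratum $x$, $\Xi_t=1/\pi_t(x)$, and this integrates against $\nu_t$ to at most $|\cX_t|/c_0$. These two choices prove \eqref{eq:variance}.

\paragraph{Fixed sample size.}
By \eqref{eq:sup}, returning zero when $N_*>n$ changes each value by at most $e^{CL-cn}$ in root mean square. The conditions $\lambda L\ge1$ and $L\le\log(ed)\le2\sqrt d$ imply $n\ge\sqrt d/2$, so $e^L\le4en^2$. The change is therefore at most $Cn^{-1/2}$. As $L\le d$, it is absorbed in all three bounds. This proves Theorem~\ref{thm:bv}. \qed

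\paragraph{Proof of Theorem~\ref{thm:oracle}.}
Take $c_1\le1$, so that $L\le\log(ed)$ and $L\asymp\log(ed/m)$. If $\lambda L<1$, the estimate is zero and $\psi\ge c$, so both claims hold. Otherwise $d/(nL)\le C\psi$. Pythagoras' identity and Theorem~\ref{thm:bv}, applied to an orthonormal basis of $\cV$, give
\[
 \cR_t(\Pi_\cV\widehat Q_t^L)-\inf_{f\in\cV}\|f-Q_t^*\|_t^2
 =\E\|\Pi_\cV(\widehat Q_t^L-Q_t^*)\|_t^2\le C\Big(\eta^2+\frac d{nL}\Big)+\frac{me^{CL}}n .
\]
For small $c_1$, $me^{CL}\le Cm(ed/m)^{1/2}\le Cd/\log(ed/m)$. This proves (a). Part (b) follows in the same way from the second bound in \eqref{eq:variance}. \qed

\section{Lower bounds}\label{s:lower}
\paragraph{Proof of Proposition~\ref{prop:plugin}.}
(a) Here $Q_1^*=1/2$. Condition on strata and treatments, and write $\bar Y(u,a)$ for a cell mean. For any cell of size $N(u,a)\ge1$, Jensen's and Khintchine's inequalities give
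\[
 \E\max_{a'}\bar Y(u,a')-\tfrac12=\tfrac12\E|\bar Y(u,1)-\bar Y(u,-1)|\ge\tfrac12\E|\bar Y(u,a)-\tfrac12|\ge cN(u,a)^{-1/2}.
\]
The size of a participant's own cell is independent of the first treatments and has mean at most $2n/d$. Each first-stage arm is nonempty with probability at least $1/2$. A further use of Jensen's inequality shows that its fitted value has bias at least $c(d/n)^{1/2}$.

(b) Let $Y_2$ be Bernoulli with mean $\frac12+\delta\sigma_UA_2$, where the $\sigma_u$ are independent uniform signs and $\delta^2=cd/n$. Reversing one sign changes the law of the data by Kullback--Leibler divergence at most $Cn\delta^2/d$. For small $c$, Pinsker's inequality shows that any rule errs at each history with average probability at least $1/4$. Each error costs $2\delta$, and Jensen's inequality gives the claim. \qed

\medskip
The remaining lower bounds use moment-matching priors. We give a construction that also keeps the second moment small. Here $d_{\rm TV}$ is half the total variation norm of a difference of laws.

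\begin{lemma}\label{lem:priors}
For $k\ge2$, put $D=\lceil6\log k\rceil$. There are two laws for a variable $\chi\in[-2,2]$, with expectations $\E_0$ and $\E_1$, that have the same first $D$ moments and satisfy
\[
 \E_0\chi^2\le C/D^2,\qquad\big|\E_0|\chi|-\E_1|\chi|\big|\ge c/D .
\]
Suppose that a family of laws $P_\chi$ extends to an entire measure-valued function with $\|P_\chi\|_{\rm TV}\le e^{0.32D}$ for complex $|\chi|\le4$. Then the $k$-fold products of $\E_0P_\chi$ and $\E_1P_\chi$ satisfy $d_{\rm TV}\le1/k$.
\end{lemma}

\begin{proof}
For $\iota\in\{0,1\}$, give the $4D$ points $\vartheta=\pi(j+\iota/2)/(2D)$ of the circle masses $\pi k_D(\vartheta)/(2D)$. Each grid integrates trigonometric polynomials of degree below $4D$ exactly. Both measures are therefore probability laws, under which $y=\sin\vartheta$ has the same first $D$ moments as $\sin\zeta$.

Put $h=\sin\{\pi/(4D)\}$. Under the first law, $\PP(y=0)\ge c$; under the second, $|y|\ge h$. Thus the expectations of
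\[
 (h-|y|)_+=\tfrac12|y+h|+\tfrac12|y-h|-|y|
\]
differ by at least $ch$. For some $y_0\in\{-h,0,h\}$, the expectations of $|y-y_0|$ must differ by at least $ch/2$. Take $\chi=y-y_0$.

By Cauchy's estimate, the $j$th Taylor coefficient of $P_\chi$ has norm at most $4^{-j}e^{0.32D}$. Moment matching gives $d_{\rm TV}(\E_0P_\chi,\E_1P_\chi)\le2^{-D}e^{0.32D}\le k^{-2}$. The distance is subadditive over products.
\end{proof}

We use the following testing argument. Suppose that two priors give data laws with $d_{\rm TV}\le1/4$. Suppose also that, under prior $\iota$, a scalar target lies within $|f_1-f_0|/4$ of $f_\iota$ with probability at least $7/8$. The test that selects the $f_\iota$ nearest to an estimate errs with average probability at least $3/8$. The Bayes squared error under the equal mixture of the priors is therefore at least $|f_1-f_0|^2/64$.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
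It suffices to take $t=1$ and $K=2$, since other stages can have one stratum and zero reward. Treatments are independent and uniform on $\{-1,1\}$, $Y_1=0$, and the first stratum $X$ is uniform on $m$ values. Let $\nu_1=P_1$, and let $\cV$ be the functions of $X$. The second stratum is $(X,U)$, and the law of $(U,A_2,Y_2)$ given $X$ does not depend on $A_1$. Thus $\eta=0$ and $Q_1^*\in\cV$.

We put independent priors on these $m$ conditional laws. Estimation of $Q_1^*$ at one value of $X$ then depends only on its block of $\mathrm{Bin}(n,1/m)$ observations. It is enough to bound the Bayes squared error in one block. Put $k=\lfloor d/(6m)\rfloor$, and let $k_*$ be a large universal constant.

If $k\le k_*$, take $U$ constant and $Y_2$ Bernoulli with mean $f_\iota=\frac12+(-1)^\iota\delta$, where $\delta^2=c\min(1,m/n)$. Cells have probability $1/(2m)\ge1/d$. The two block laws have Kullback--Leibler divergence at most $Cn\delta^2/m$. The testing argument gives the lower bound $c\delta^2\ge c\psi$.

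If $k>k_*$, take $D$ from Lemma~\ref{lem:priors} and a large universal constant $C_1$. Set
\[
 \lambda_0=C_1\max\Big(\frac n{mk},\frac1D\Big),\qquad\delta=(\lambda_0D)^{-1/2}.
\]
Then $\delta\le C_1^{-1/2}$ and $\delta^2\asymp\psi(n,d,m)$. Under prior $\iota$, draw $\chi_1,\ldots,\chi_k$ independently from law $\iota$ of the lemma. Put $y_u=(1+\delta D\chi_u/10)^2-1$. Within the block, let $U=u$ with probability proportional to $2+y_u$, and let $Y_2$ be Bernoulli with mean
\[
 \frac12+\frac{A_2y_u}{2(2+y_u)}.
\]
Writing bars for averages over $u$, the target is
\[
 Q_1^*=\frac12+\frac{\overline{|y|}}{2(2+\bar y)}.
\]

We have $y_u\ge-1$, $|y_u|\le C\delta D^2$, $\E_\iota|y_u|\le C\delta$ and $\E_0y_u=\E_1y_u$. Separating the linear and quadratic terms of $y_u$ gives $|\E_0|y_u|-\E_1|y_u||\ge c\delta-C\delta^2\ge c\delta/2$ for large $C_1$. Let $f_\iota$ be the target with averages replaced by $\E_\iota$. Then
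\begin{equation}\label{eq:separation}
 |f_1-f_0|\ge c\delta,\qquad\E_\iota(Q_1^*-f_\iota)^2\le C\delta^2D^4/k .
\end{equation}
For large $C_1$, Chebyshev's inequality also shows that $\bar y\le1$ with probability at least $1-CD^4/k$. On this event every cell has probability at least $1/(6mk)\ge1/d$.

An observation is equivalent to $(U,A_2(2Y_2-1))$ together with independent fair coins. Its two sign categories at $u$ have probabilities proportional to $1+y_u$ and $1$. Consider independent Poisson counts for these categories, with means $\lambda_0(1+y_u)$ and $\lambda_0$. In random order they give independent observations from the block law, and their total has mean at least $k\lambda_0$. By Markov's and Chebyshev's inequalities, the total falls below an independent $\mathrm{Bin}(n,1/m)$ variable with probability at most $2/C_1+4D/(C_1k)\le0.01$. The block data can thus be generated from the counts up to distance $0.01$.

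The first Poisson mean is $w^2$, where $w=\sqrt{\lambda_0}+\sqrt D\chi_u/10$. For complex $|\chi_u|\le4$,
\[
 \sum_{N\ge0}\Big|e^{-w^2}\frac{w^{2N}}{N!}\Big|=e^{2(\operatorname{Im}w)^2}\le e^{0.32D}.
\]
Lemma~\ref{lem:priors} therefore applies. Condition both priors on $\bar y\le1$. The two laws of the block data then satisfy $d_{\rm TV}\le0.02+1/k+CD^4/k\le1/4$ for large $k_*$, and \eqref{eq:separation} remains valid. The testing argument gives Bayes squared error at least $c\delta^2$, which proves the first assertion.

For $m=1$, the prior mean of $\min_\iota(f_\iota-Q_1^*)^2$ is zero when $k\le k_*$. Otherwise it is at most $C\delta^2D^4/k$, which is less than half the preceding lower bound for large $k_*$. Subtracting it proves the second assertion. \qed

\section{Proof of Corollary~\ref{cor}}\label{s:sobolev}
For the upper bound, prepend an artificial stage with one stratum, an irrelevant randomised treatment and zero reward. Its Q-function is the constant $\E V_1^*(H_1)$. At the other stages, divide the covariate space into $\ell^{d_X}$ equal cubes. Take as regressors the monomials of degree below $\gamma$ in local coordinates scaled to $[0,1]$. At the artificial stage, use the same monomials of an independently generated uniform covariate.

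The density and positivity bounds verify Assumption~\ref{ass}, with $d\asymp\ell^{d_X}$ and a smaller fixed $c_0$. The Bramble--Hilbert lemma \cite[Chapter 4]{Brenner2008} bounds the $L_2$ error of such polynomial approximation on a cube of side $1/\ell$ by $C\ell^{-\gamma}$ times the Sobolev seminorm on that cube. Hence $\eta\le C\ell^{-\gamma}$. Theorem~\ref{thm:oracle}(a), with $\cV$ the constants, gives squared error at most
\[
 C\Big(\ell^{-2\gamma}+\frac{\ell^{d_X}}{n\log\ell}\Big).
\]
Choose $\ell\asymp(n\log n)^{1/(2\gamma+d_X)}$.

For the lower bound, take independent uniform covariates and treatments in $\{-1,1\}$, with zero rewards before the last stage. Let $Y_K$ be Bernoulli with mean $\{1+A_Kf(X_K)\}/2$. The earlier Q-functions are constant, and the optimal value is $\frac12+\frac12\int|f|$. Put $\ell=\lceil c_2(n\log n)^{1/(2\gamma+d_X)}\rceil$, $k=\ell^{d_X}$, $\lambda_0=2n/k$ and $\delta=(\lambda_0D)^{-1/2}$, with $D$ from Lemma~\ref{lem:priors}. Fix a nonzero smooth function $\varpi$ with $0\le\varpi\le1$, supported inside the unit cube. On cube $u$, let $f$ be $\theta_u\varpi$ in local coordinates, where $\theta_u=\delta D\chi_u/10$ and the $\chi_u$ are drawn independently from either law of the lemma. For large $n$, $|f|\le1$.

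The prior mean of the squared Sobolev seminorm is at most $C\ell^{2\gamma}\delta^2\le Cc_2^{2\gamma+d_X}$. For small $c_2$, the trial therefore belongs to $\mathcal P_\gamma$ with prior probability at least $0.99$. The two prior means of the value differ by at least $c\delta$, and its prior variances are at most $C\delta^2/k$.

In a Poisson sample of mean size $2n$, the cubes are independent. Relative to $\theta_u=0$, the likelihood in one cube is a product of a $\mathrm{Poisson}(\lambda_0)$ number of factors $1\pm\theta_u\varpi$, with symmetric signs. For complex $|\chi_u|\le4$, its $L_1$ norm is at most
\[
 \exp\big[\lambda_0\{(1+|\theta_u|^2)^{1/2}-1\}\big]\le e^{\lambda_0|\theta_u|^2/2}\le e^{0.08D}.
\]
Lemma~\ref{lem:priors} applies, and the Poisson sample contains at least $n$ observations with probability tending to one. After conditioning both priors on $\mathcal P_\gamma$, the data laws satisfy $d_{\rm TV}\le1/4$ for large $n$. The testing argument of Section~\ref{s:lower} gives the lower bound $c\delta^2\asymp(n\log n)^{-2\gamma/(2\gamma+d_X)}$. \qed

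\end{document}
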